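# Orthogonal Slicing Achieves the Minimum Energy of Many-User Unsourced Random Access with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsourced random access (U-RA) codes can reach the symmetric Shannon capacity of the AWGN channel when they are designed for the right number of users. We consider an uncertain load and finitely many priority classes. Each class has its own codebook and must have vanishing per-user error up to its own design load. An overloaded class then becomes interference, which the code designer is free to shape. In the limit of many users, with codebooks much larger than the number of users, we determine the minimum total energy over all codes, for all rates and design loads. It is attained by giving each class an orthogonal slice of the channel. For prescribed energies per bit that do not decrease with priority, we find the exact condition under which slicing is optimal. For two such classes we find the capacity region whether or not this condition holds. The converses rest on a new sharp inequality for sums of independent vectors in Gaussian noise, which extends the monotonicity of entropy in the central limit theorem. It also determines part of the capacity boundary of the symmetric Gaussian many-to-one interference channel with $K$ interferers and cross power gain between $1/K$ and $1$.

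## I. Introduction

In machine-type communication a very large population of devices sends short messages at unpredictable times. The U-RA model of Polyanskiy [1] describes this situation. All users share a codebook, the receiver returns a list of messages, and errors are counted per user. Building on the coded compressed sensing scheme of [2], Fengler, Jung and Caire [3], [4] showed that a sparse regression code (SPARC) with an outer tree code reaches the symmetric Shannon capacity when the number of users grows with the blocklength. Their analysis also exhibits a sharp threshold, beyond which decoding of the inner code breaks down altogether.

A random access system does not control its load, so this threshold will sometimes be crossed. Routine reports may then be lost, but alarms should still arrive. This raises the question of which limit replaces the Shannon bound of [3] when different kinds of traffic must survive different loads.

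Random-coding bounds for U-RA with an unknown number of users were given in [5], and for groups of users with different path losses in [6]. Orthogonal and non-orthogonal sharing between services were compared for specific schemes in [7]. The closest converse results concern layered coding with finitely many users, which was studied in [8]. For that model Minero, Franceschetti and Tse [9] determined the two-user Gaussian region to within $\sqrt3/2$ bit and the symmetric throughput to within one bit.

The obstacle to an exact answer is that an overloaded class need not be decodable. It acts as interference, and a code could try to make this interference harmless, for example by concentrating it in bursts or by aligning it on a lattice as in [10]. A converse has to show that the entropy of the interference grows with the load at some minimum speed, whatever the code.

Our main contribution is to find this minimum speed and to derive exact limits from it. Suppose that a sum of independent signals has at most the power of, and carries as much information as, a white Gaussian signal on a subband. Theorem 3 says that this remains true, for the same subband, when more users of the same kind are added. From it we obtain the minimum total energy for any fixed number of classes in the many-user limit (Theorem 1). We also obtain exact results for prescribed energies that do not decrease with priority (Theorem 2).

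Theorem 3 extends the entropy monotonicity of Artstein, Ball, Barthe and Naor [11] and its subset form due to Madiman and Barron [12]. Those results compare sums at equal total signal-to-noise ratio, whereas here the ratio grows with the number of users. The proof uses the projection and variance-drop method of [12], [13], together with maximal correlation as in Courtade [14]. The new step is a matching between different noise levels that is tight for every subband.

## II. System model

Logarithms are natural, and $C(x)=\frac12\ln(1+x)$. There is a fixed number $m$ of classes. Class $j$ has a nominal number of users $K_j$ and a codebook of $M_j$ codewords, which are the columns of $\mathbf A_j\in\mathbb R^{n\times M_j}$.

At *load* $t>0$, exactly $\lfloor tK_j\rfloor$ users of each class $j$ are active. They choose their messages independently and uniformly. Let $\mathbf s_j\in\mathbb N_0^{M_j}$ count how often each message of class $j$ is chosen. The channel output is
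$$\mathbf y=\sum_{j=1}^m\mathbf A_j\mathbf s_j+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_n).\tag{1}$$
The receiver may know $t$, but the codebooks do not depend on it. For class $j$ the receiver outputs a list of at most $\lfloor tK_j\rfloor$ messages. Let $\varepsilon_j(t)$ be the probability that the message of a given class-$j$ user is missing from this list.

We fix any sequence of parameters with
$$n\to\infty,\quad K_j\to\infty,\quad \frac{M_j}{K_j}\to\infty,\quad \frac{K_j}{n}\ln\frac{M_j}{K_j}\to S_j\in(0,\infty).\tag{2}$$
In particular $K_j=o(n)$. If $\ln K_j=o(\ln M_j)$, as in [3], then $S_j$ is the usual sum-rate of class $j$ at load $1$.

We also fix *design loads* $0<t_1\le\dots\le t_m$, so a larger index means a higher priority. The powers $(P_1,\dots,P_m)$ are called *achievable* if there are codebooks and decoders such that, for every $j$,
$$\limsup\frac{K_j\|\mathbf A_j\|_F^2}{nM_j}\le P_j\qquad\text{and}\qquad \varepsilon_j(t)\to0\ \text{ for every } t\in(0,t_j].\tag{3}$$
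Thus $P_j$ is the total signal-to-noise ratio of class $j$ at load $1$, and its energy per bit is $E_b/N_0=P_j\ln 2/(2S_j)$.

## III. Coding Construction

We use Gaussian codebooks, that is, SPARCs with a single section. The following variant of the random-coding argument of [1] allows repeated messages and imperfect cancellation. We call an event *likely* if it has probability $1-o(1/n)$.

**Lemma 1.** *Fix $p>0$ and $\sigma_0\ge1$. Let $K=o(n)$, $M\ge K$ and $\limsup\frac Kn\ln\frac MK<C(p/\sigma_0^2)$. Let $\mathbf A\in\mathbb R^{n\times M}$ have iid $\mathcal N(0,p/K)$ entries, and let $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I_n)$ be independent of $\mathbf A$, with $1\le\sigma\le\sigma_0$. Fix $\mathbf s\in\mathbb N_0^M$ with $\|\mathbf s\|_1\le K$, and let $n^{-1/4}\le\delta_n\to0$.*

*It is likely that, for all $\mathbf y$ with $\|\mathbf y-\mathbf{As}-\mathbf z\|\le\delta_n\sqrt n$, every*
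$$\hat{\mathbf s}\in\arg\min\big\{\|\mathbf s'\|_1:\ \mathbf s'\in\mathbb N_0^M,\ \|\mathbf y-\mathbf{As}'\|\le(\sigma+2\delta_n)\sqrt n\big\}$$
*satisfies $\|\hat{\mathbf s}\|_1\le\|\mathbf s\|_1$, $\|\mathbf s-\hat{\mathbf s}\|_1=o(K)$ and $\|\mathbf A(\mathbf s-\hat{\mathbf s})\|=o(\sqrt n)$. All bounds are uniform in $\mathbf s$ and $\sigma$.*

*Proof.* We use the following consequence of Gaussian concentration and the union bound. For any family of $e^{o(n)}$ centered white Gaussian vectors in $\mathbb R^n$, it is likely that all their squared norms are within a factor $1+o(1)$ of their means.

It is likely that $\|\mathbf z\|\le(\sigma+\delta_n)\sqrt n$, and then $\mathbf s$ is feasible. So we only need to consider candidates with $\|\mathbf s'\|_1\le\|\mathbf s\|_1$. If such a candidate is feasible, then
$$\|\mathbf z+\mathbf A(\mathbf s-\mathbf s')\|\le r:=(\sigma+3\delta_n)\sqrt n.\tag{4}$$
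Put $\ell=\|(\mathbf s-\mathbf s')^+\|_1$, so that $\|\mathbf s-\mathbf s'\|_1\le2\ell$. Write $\mathbf s-\mathbf s'=\mathbf u-\mathbf v$, where $\mathbf u$ is supported on the support of $\mathbf s$ and $\mathbf v\ge0$ on its complement. Then $\|\mathbf u\|^2\ge\ell\ge\|\mathbf v\|_1$. There are at most $4^K$ choices of $\mathbf u$. Each determines $\ell$ and leaves at most $\binom{M+\ell}{\ell}\le e^{2K}(M/K)^\ell$ choices of $\mathbf v$.

It is likely that, for all $\mathbf u$,
$$R^2:=\|\mathbf z+\mathbf{Au}\|^2\ge(1-o(1))\,n(\sigma^2+p\ell/K).$$
Fix $\xi>0$ and suppose that $\ell\ge\xi K$. Then $R>r$ for large $n$, so (4) fails if $\mathbf v=0$. Otherwise $\mathbf{Av}$ has a uniform direction, independent of $\mathbf z$ and of the columns in the support of $\mathbf s$. For (4) to hold, this direction must lie in a cap of half-angle $\arcsin(r/R)$. By concavity of $C$, this has probability at most
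$$(r/R)^{n-1}\le\exp\Big(-\frac{\ell}{K}\,nC(p/\sigma_0^2)+o(n)\Big).$$
By the rate assumption, the union bound over all candidates with $\ell\ge\xi K$ is exponentially small in $n$. Letting $\xi\to0$ slowly gives $\|\mathbf s-\hat{\mathbf s}\|_1=o(K)$.

Only $e^{o(n)}$ candidates remain. For all of them, $\mathbf z+\mathbf A(\mathbf s-\mathbf s')$ and $\mathbf A(\mathbf s-\mathbf s')$ likely have their typical norms. Then (4) forces $\|\mathbf s-\hat{\mathbf s}\|^2=o(K)$, and the last claim follows. $\square$

The decoder outputs the support of $\hat{\mathbf s}$. This list has at most $\|\mathbf s\|_1$ entries and misses $o(K)$ users. We combine such codes in two ways.

**Proposition 1.** *The powers $(P_j)$ are achievable in each of the following cases.*

*(i) Slicing: there are $w_j>0$ with $\sum_jw_j=1$ and $t_jS_j<w_jC(t_jP_j/w_j)$ for all $j$.*

*(ii) Overlay: $m=2$, and for some $w$ with $P_1/(P_1+P_2)<w<1$,*
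$$t_1S_1<wC(t_1P_1/w),\qquad t_2S_2<C\big(t_2(P_1+P_2)\big)-wC(t_2P_1/w).$$

*Proof.* For (i), give class $j$ its own $\lfloor w_jn\rfloor$ coordinates. Apply Lemma 1 there with $K=\lfloor t_jK_j\rfloor$, $p=t_jP_j/w_j$ and $\sigma_0=1$.

For (ii), put $q=t_2(P_1+P_2)$ and $x=t_2P_1/w<q$. Class 1 uses a first band of $\lfloor wn\rfloor$ coordinates, as in (i). Split the messages of class 2 into two parts, with sizes proportional to $w(C(q)-C(x))$ and $(1-w)C(q)$. The first part uses the first band with $p=q-x$. The second part uses the remaining coordinates with $p=q$. At load $t_2$, class 2 then has power $q-wx=t_2P_2$.

The following two facts hold with probability tending to one, uniformly in $t\le t_2$. Each part has its expected number of users up to $o(K_2)$. Also $\|\mathbf s_1\|^2=tK_1+o(K_1)$, because $\|\mathbf s_1\|^2-\|\mathbf s_1\|_1$ is nonnegative and has mean at most $(tK_1)^2/M_1$. We condition on such messages.

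In the first band, class 1 and the noise together are likely within $o(\sqrt n)$ of a white Gaussian vector of variance $1+tP_1/w\le1+x$. Since $C(q)-C(x)=C\big(\frac{q-x}{1+x}\big)$, Lemma 1 applies to both parts of class 2. Subtracting the estimate of class 2 leaves a residual of norm $o(\sqrt n)$. If $t\le t_1$, Lemma 1 now applies to class 1, because its conclusion holds for all such residuals simultaneously.

In both cases the loads $t\le t_m$ produce only $O(n)$ different tuples of user numbers. The failure probabilities from Lemma 1 therefore sum to $o(1)$. The power constraints hold by the law of large numbers. Hence one sequence of codebooks satisfies (3). $\square$

In the slicing scheme the classes do not interact. Any other capacity-achieving U-RA code, such as the concatenated SPARC of [3], could be placed in a slice.

## IV. Main Result

Define
$$d(x)=C(x)-\frac{x}{2(1+x)},\qquad \psi(x)=2(1+x)\,d(x)=(1+x)\ln(1+x)-x.$$
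Both functions increase from $0$ to $\infty$ on $[0,\infty)$. Since $\psi$ is convex, $\psi(x)/x$ is increasing as well.

Our main result states that no code needs less total energy than slicing.

**Theorem 1.** *Consider the limit (2), with any number of classes, any rates $S_j$ and any design loads $t_j$. Put $q_j^*=\psi^{-1}(\beta t_j)$, where $\beta>0$ is the unique number for which $\sum_j t_jS_j/C(q_j^*)=1$. The infimum of $P_1+\dots+P_m$ over all achievable powers is*
$$P^*=\sum_{j=1}^m\frac{S_j\,q_j^*}{C(q_j^*)}=\min_{\substack{w_j>0\\ \sum_jw_j=1}}\ \sum_{j=1}^m\frac{w_j}{t_j}\Big(e^{2t_jS_j/w_j}-1\Big).\tag{5}$$

For $m=1$ and $t_1=1$ this is the Shannon limit reached in [3].

Next we prescribe the power of each class. We assume $P_j>2S_j$, which means that each class operates above $-1.59$ dB. Define $\bar q_j>0$ and $\bar w_j$ by
$$\frac{C(\bar q_j)}{\bar q_j}=\frac{S_j}{P_j},\qquad \bar w_j=\frac{t_jS_j}{C(\bar q_j)}=\frac{t_jP_j}{\bar q_j}.$$
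Here $\bar w_j$ is the width of the narrowest slice that carries class $j$ at its design load, and $\bar q_j$ is the signal-to-noise ratio in that slice. The level $\bar q_j$ is an increasing function of the energy per bit.

We call positive levels $q_1,\dots,q_m$ *admissible* if
$$1\le\frac{q_{j+1}}{q_j}\le\frac{t_{j+1}}{t_j}\qquad\text{for all } j<m.\tag{6}$$

**Theorem 2.** *In the limit (2) the following holds.*

*(a) If $(P_j)$ is achievable, then all admissible levels satisfy*
$$\sum_{j=1}^m\frac{t_j}{d(q_j)}\left(S_j-\frac{P_j}{2(1+q_j)}\right)\le1.\tag{7}$$

*(b) Suppose that $\bar q_1,\dots,\bar q_m$ are admissible. Then $(P_j)$ is achievable if $\sum_j\bar w_j<1$, and only if $\sum_j\bar w_j\le1$.*

*(c) Suppose that $m=2$ and $\bar q_2>a\bar q_1$, where $a=t_2/t_1$. Then $(P_1,P_2)$ is achievable if*
$$\bar w_1<1\qquad\text{and}\qquad t_2S_2<C\big(t_2(P_1+P_2)\big)-\bar w_1C(a\bar q_1),\tag{8}$$
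*and only if both inequalities hold with $\le$.*

**Remark 1.** Parts (b) and (c) settle the two-class problem whenever the higher priority has at least the energy per bit of the lower one. In case (c), strict concavity of $C$ shows that (8) holds when $\bar w_1+\bar w_2=1$, and hence also for a slightly larger sum. The same saving is available inside the joint band of any two neighbouring classes that violate the upper bound in (6). So, for any $m$ and energies per bit that do not decrease with priority, slicing is optimal exactly when $\bar q_j/t_j$ is nonincreasing in $j$. This differs from the classical MAC, which is the case of equal design loads. There, unequal energies per bit always make orthogonal access suboptimal.

**Remark 2.** As an example take $t_1=1$, $t_2=10$, $S_1=\ln2$ and $S_2=S_1/10$. A chain-rule converse of the kind used in [9] gives $t_1S_1\le C(t_1P_1)$ and $t_1S_1+t_2S_2\le C(t_1P_1+t_2P_2)$. This yields only $P_1+P_2\ge4.2$. Gaussian superposition over the whole band, with class 1 treated as noise, needs $12.3$. The true minimum is $P^*\approx6.59$.

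**Remark 3.** Let $K_1=\dots=K_m$, and let each user send one message of every class by adding the $m$ codewords. The channel is again (1). Centering the codebooks costs nothing and makes their energies add. Theorem 1 therefore also gives the minimum energy of layered random access with many users, over all *additive* layered codes. It does not cover encoders that combine the layers in other ways.

*Proof of Theorem 1.* By Proposition 1(i), the infimum is at most the value of the last sum in (5), for every choice of $(w_j)$. The choice $w_j^*=t_jS_j/C(q_j^*)$ gives the value $\sum_jP_j^*$, where $P_j^*=w_j^*q_j^*/t_j$. This is the first expression in (5).

It remains to show that all achievable powers satisfy $\sum_jP_j\ge\sum_jP_j^*$. The levels $q_j^*$ are admissible, because $\psi(x)$ and $\psi(x)/x$ are increasing. For these levels the $j$-th term of (7) equals
$$w_j^*+\frac{t_j(P_j^*-P_j)}{\psi(q_j^*)}=w_j^*+\frac{P_j^*-P_j}{\beta}.$$
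Since $\sum_jw_j^*=1$, the claim follows from Theorem 2(a). $\square$

We now develop the inequality behind Theorem 2. Let $X$ be a random vector in $\mathbb R^n$ with finite second moment, and let $Z\sim\mathcal N(0,\mathbf I_n)$ be independent of it. Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $I(X)=I(X;X+Z)$. For $q>0$ define the *occupied bandwidth at level $q$* by
$$B_q(X)=\frac1{d(q)}\left(I(X)-\frac{\operatorname{Var}X}{2(1+q)}\right).$$
If $X$ is white Gaussian with variance $q$ on a subspace, then $B_q(X)$ is the dimension of that subspace. For general centered $X$, direct calculation gives
$$d(q)\big(n-B_q(X)\big)=D\big(X+Z\,\big\|\,\mathcal N(0,(1+q)\mathbf I_n)\big).$$
Since $B_q$ is invariant under shifts, every $X$ satisfies
$$B_q(X)\le n.\tag{9}$$

**Theorem 3.** *Let $X_1,\dots,X_K$ be independent random vectors in $\mathbb R^n$ with finite second moments. For $T\subseteq[K]=\{1,\dots,K\}$ put $X_T=\sum_{i\in T}X_i$. Let $1\le k\le K$, $p>0$ and $k/K\le\gamma\le1$. Then*
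$$B_{\gamma Kp}\big(\sqrt\gamma\,X_{[K]}\big)\ \ge\ \binom Kk^{-1}\sum_{|T|=k}B_{kp}(X_T).\tag{10}$$
*Equality holds if all $X_i$ are white Gaussian with variance $p$ on a common subspace of any dimension.*

At $\gamma=k/K$ the two levels coincide, and (10) is the entropy inequality of [11], [12] for Gaussian-smoothed summands. Random access requires the other endpoint, $\gamma=1$.

The proof uses three published facts.

* **I-MMSE relation** [15]. If $X$ has finite second moment, then $I(\sqrt\gamma X)=\frac12\int_0^\gamma\mathbb E\|X-\mathbb E[X|\sqrt sX+Z]\|^2\,ds$.
* **Variance drop** [12]. For each $T$ of size $k$, let $b_T$ be a centered square-integrable function of $(X_i)_{i\in T}$. Let $\operatorname{avg}$ denote the average over these sets. Then $\mathbb E\|\operatorname{avg}b_T\|^2\le\frac kK\operatorname{avg}\mathbb E\|b_T\|^2$.
* **Gaussian maximal correlation** [16]. Let $(Z_u)$ be a standard Brownian motion in $\mathbb R^n$ and $0<v\le u$. If $f(Z_v)$ is centered and square-integrable, then $\mathbb E\|\mathbb E[f(Z_v)|Z_u]\|^2\le\frac vu\mathbb E\|f(Z_v)\|^2$. In any dimension this follows from the Hermite expansion of $f$.

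*Proof of Theorem 3.* In the stated equality case both sides equal the dimension of the subspace. For the inequality we may assume that the $X_i$ are centered. Let the Brownian motion $(Z_u)$ be independent of them. For nonempty $T$ and $u>0$ define
$$g_{T,u}=\mathbb E\left[\frac{Z_u}{u}-\frac{X_T}{|T|p}\ \middle|\ X_T+Z_u\right],\qquad \phi_T(u)=u\,\mathbb E\|g_{T,u}\|^2.$$

*Step 1: an integral representation.* Fix $T$, and put $q=|T|p$ and $V=\operatorname{Var}X_T$. Let $\hat X$ and $\hat Z$ be the conditional means of $X_T$ and $Z_u$ given their sum, and let $e(u)=\mathbb E\|X_T-\hat X\|^2$. The two estimation errors add up to zero. Therefore
$$\mathbb E\|\hat X\|^2=V-e(u),\qquad \mathbb E\|\hat Z\|^2=nu-e(u),\qquad \mathbb E\langle\hat X,\hat Z\rangle=e(u),$$
which gives
$$\phi_T(u)=n+\frac{uV}{q^2}-\frac{(u+q)^2}{uq^2}\,e(u).$$
From $d'(x)=x/(2(1+x)^2)$ we get $-\frac{\partial}{\partial u}d(q/u)=\frac{q^2}{2u(u+q)^2}$. The I-MMSE relation reads $I(\sqrt\gamma X_T)=\frac12\int_{1/\gamma}^\infty e(u)u^{-2}\,du$. Hence
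$$\int_{1/\gamma}^\infty\phi_T(u)\,\frac{q^2}{2u(u+q)^2}\,du=n\,d(\gamma q)+\frac{\gamma V}{2(1+\gamma q)}-I(\sqrt\gamma X_T).$$

For $x>0$ and $\theta\in(0,1]$ define $\lambda_x(\theta)\ge1$ by $d\big(x/\lambda_x(\theta)\big)=\theta\,d(x)$. Divide the last identity by $d(\gamma q)$ and substitute $\theta=d(q/u)/d(\gamma q)$. This gives
$$n-B_{\gamma q}(\sqrt\gamma X_T)=\int_0^1\phi_T\big(\lambda_{\gamma q}(\theta)/\gamma\big)\,d\theta.\tag{11}$$
The identity holds for every $\gamma>0$.

*Step 2: a contraction.* We claim that
$$\phi_{[K]}(u)\le\operatorname{avg}\phi_T(v)\qquad\text{whenever}\quad\frac kK\le\frac vu\le1.\tag{12}$$
Let $Y=X_{[K]}+Z_u$ and $|T|=k$. The pair $(X_{[K]\setminus T},\,Z_u-Z_v)$ is independent of $(X_T,Z_v)$. It can therefore be added to the conditioning in the definition of $g_{T,v}$. The enlarged conditioning determines $Y$, so
$$\mathbb E[g_{T,v}|Y]=\mathbb E\left[\frac{Z_v}{v}-\frac{X_T}{kp}\ \middle|\ Y\right].$$
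Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_K$ and $Z_u$. Then $Y$ is $\mathcal G$-measurable and $\mathbb E[Z_v/v\,|\,\mathcal G]=Z_u/u$. Also $\operatorname{avg}X_T/k=X_{[K]}/K$. It follows that
$$g_{[K],u}=\mathbb E[\operatorname{avg}g_{T,v}\,|\,Y].\tag{13}$$

Split $g_{T,v}=a_T+b_T$ with $a_T=\mathbb E[g_{T,v}|Z_v]$. The two parts are orthogonal and $\mathbb Ea_T=0$. Let $\bar a$ and $\bar b$ be their averages over $T$. We have $\mathbb E[\bar a|\mathcal G]=\mathbb E[\bar a|Z_u]$. This vector is orthogonal to $\mathbb E[\bar b|\mathcal G]$, because $\mathbb E[\bar b\,|\,Z_v,Z_u]=0$. So (13) and Jensen's inequality give
$$\mathbb E\|g_{[K],u}\|^2\le\mathbb E\big\|\mathbb E[\bar a|Z_u]\big\|^2+\mathbb E\|\bar b\|^2.$$
Bound the first term by maximal correlation and convexity. Bound the second by the variance drop, applied conditionally on $Z_v$. Since $k/K\le v/u$, we obtain
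$$\mathbb E\|g_{[K],u}\|^2\le\frac vu\operatorname{avg}\mathbb E\|a_T\|^2+\frac kK\operatorname{avg}\mathbb E\|b_T\|^2\le\frac vu\operatorname{avg}\mathbb E\|g_{T,v}\|^2.$$
This is (12).

*Step 3: matching the noise levels.* The function
$$\frac{d(x)}{x\,d'(x)}=\int_0^1y\left(\frac{1+x}{1+xy}\right)^2dy$$
is increasing in $x$. So $\ln d$ is a concave function of $\ln x$, and
$$x\mapsto\frac{d(cx)}{d(x)}\quad\text{is nonincreasing for every } c\ge1.\tag{14}$$
Put $x=kp$ and $x'=\gamma Kp\ge x$. Fix $\theta$ and drop it from the notation. We have $d(x/\lambda_x)=\theta d(x)\le\theta d(x')=d(x'/\lambda_{x'})$, so $\lambda_x/\lambda_{x'}\ge x/x'$. By (14) with $c=\lambda_x$ we also have $d(x'/\lambda_x)\ge\theta d(x')$, so $\lambda_x\le\lambda_{x'}$.

Therefore $v=\lambda_x(\theta)$ and $u=\lambda_{x'}(\theta)/\gamma$ satisfy $k/K\le v/u\le\gamma\le1$. Integrate (12) over $\theta$ with these values. Then apply (11) to $[K]$ with gain $\gamma$, and to each $T$ with gain $1$. This gives (10). $\square$

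We need two consequences. First, let $L(q)$, $q\ge0$, be a compound Poisson process in $\mathbb R^n$ with finite variance. Then
$$q\mapsto B_q(L(q))\quad\text{is nondecreasing.}\tag{15}$$
If $q'/q=K/k\ge1$ is rational, this is Theorem 3 with $\gamma=1$, applied to the increments of $L$ over intervals of length $p=q/k$. The general case follows by continuity, since $0\le I(L(q+h))-I(L(q))\le I(L(h))\le\frac12\operatorname{Var}L(h)$.

Second, for every real $\omega$,
$$\frac{\omega C(q)-I(X)}{d(q)}=\omega-B_q(X)+\left(\omega-\frac{\operatorname{Var}X}{q}\right)\frac{q}{\psi(q)}.$$
Suppose that $q\le q'$, $B_q(X)\le B_{q'}(X')$ and $\operatorname{Var}X/q=\operatorname{Var}X'/q'\le\omega$. Since $q/\psi(q)$ is decreasing,
$$\frac{\omega C(q')-I(X')}{d(q')}\le\frac{\omega C(q)-I(X)}{d(q)}.\tag{16}$$
By linearity, the same holds if $I(X)$, $B_q(X)$ and $\operatorname{Var}X$ are averages over several vectors.

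To apply these facts to a code, we let its users arrive at random. Let $V_j(t)$ be the sum of the codewords sent up to time $t$ when class-$j$ users with uniform messages arrive as a Poisson process of rate $K_j$. The $V_j$ are independent compound Poisson processes. By (3),
$$\operatorname{Var}V_j(t)\le ntP_j+o(n).\tag{17}$$

**Lemma 2.** *Suppose that $\varepsilon_j(t_j)\to0$. Let $U=\sum_{i\ne j}V_i(\tau_i)$ with $0\le\tau_i\le t_j$. Then*
$$I\big(U+V_j(t_j)\big)-I(U)\ge nt_jS_j-o(n).$$

*Proof.* Let $\mathbf s$ be the vector of message counts in $V_j(t_j)$, and let $Y=U+V_j(t_j)+Z$. The left side equals $I(\mathbf s;Y)$. Adding independent users to $U$ can only reduce it, so we may assume that all $\tau_i=t_j$.

The entries of $\mathbf s$ are independent Poisson variables with mean $\nu=t_jK_j/M_j$. Each has entropy at least $\nu\ln(1/\nu)$. Hence $H(\mathbf s)\ge nt_jS_j-o(n)$.

For each class $i$, take an infinite iid sequence of messages. Let the Poisson system use the first $N_i\sim\operatorname{Poisson}(t_jK_i)$ of them, and let the original system (1) use the first $\lfloor t_jK_i\rfloor$. Let $G$ consist of all $N_i$ and all messages used by only one of the two systems. By (2),
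$$H(G)\le\sum_iO\big(\sqrt{K_i}\,\ln M_i\big)=o(n).$$
The pair $(Y,G)$ determines the output of the original system at load $t_j$. It therefore determines the decoded list $\mathcal L$ of class $j$, which has at most $t_jK_j$ entries. The entries of $\mathbf s$ outside $\mathcal L$ have expected sum at most $\delta K_j$, where $\delta=t_j\varepsilon_j(t_j)+O(K_j^{-1/2})\to0$.

Geometric distributions maximize entropy for a given mean. So a vector in $\mathbb N_0^D$ with expected sum $\mu$ has entropy at most $\mu+\mu\ln(1+D/\mu)$. This bound is concave and increasing in $\mu$. Apply it, given $\mathcal L$, to the entries inside and outside $\mathcal L$:
$$H(\mathbf s|Y,G)\le H(\mathbf s|\mathcal L)\le2t_jK_j+\delta K_j\left(1+\ln\Big(1+\frac{M_j}{\delta K_j}\Big)\right)=o(n).$$
The claim follows from $I(\mathbf s;Y)\ge H(\mathbf s)-H(G)-H(\mathbf s|Y,G)$. $\square$

*Proof of Theorem 2.* (a) We add the classes one at a time, as in the chain-rule converse of [9]. Before each addition, we raise the loads of the earlier classes just enough to bring them to the level of the new class. Define $L_0=0$ and
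$$L_j(q)=\sum_{i\le j}V_i\left(\frac{q\,t_i}{q_i}\right).$$
Each $L_j$ is a compound Poisson process in $q$, and $L_j(q_j)=L_{j-1}(q_j)+V_j(t_j)$.

By the upper bound in (6), the loads $q_jt_i/q_i$ in $L_{j-1}(q_j)$ are at most $t_j$. So Lemma 2 and (17) give
$$B_{q_j}\big(L_j(q_j)\big)\ge B_{q_j}\big(L_{j-1}(q_j)\big)+\frac{nt_j}{d(q_j)}\left(S_j-\frac{P_j}{2(1+q_j)}\right)-o(n).$$
By the lower bound in (6) and by (15), for $j\ge2$,
$$B_{q_j}\big(L_{j-1}(q_j)\big)\ge B_{q_{j-1}}\big(L_{j-1}(q_{j-1})\big).$$
This chain starts at $B_{q_1}(0)=0$. By (9) it ends at a value of at most $n$. Summing over $j$, dividing by $n$ and taking the limit gives (7).

(b) For $q_j=\bar q_j$, the $j$-th term of (7) is $\bar w_j$. This proves necessity. Sufficiency follows from Proposition 1(i) with $w_j=\bar w_j/\sum_i\bar w_i$, since $wC(x/w)$ is strictly increasing in $w$.

(c) Lemma 2 with $U=0$ gives $I(V_1(t_1))\ge n\bar w_1C(\bar q_1)-o(n)$. The left side is at most $nC(t_1P_1)+o(n)$, so $\bar w_1\le1$.

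By (15), $B_{a\bar q_1}(V_1(t_2))\ge B_{\bar q_1}(V_1(t_1))$. By (17) we can apply (16) with $\omega=n\bar w_1+o(n)$, which yields
$$I(V_1(t_2))\ge n\bar w_1C(a\bar q_1)-o(n).$$
Lemma 2 for class 2 and the Gaussian bound on mutual information now give
$$\begin{aligned}nt_2S_2&\le I\big(V_1(t_2)+V_2(t_2)\big)-I(V_1(t_2))+o(n)\\&\le nC\big(t_2(P_1+P_2)\big)-n\bar w_1C(a\bar q_1)+o(n).\end{aligned}$$
This proves necessity.

For sufficiency, assume (8) and note that $t_2(P_1+P_2)=\bar w_1a\bar q_1+\bar w_2\bar q_2$. If this is at most $a\bar q_1$, then $\bar w_1+\bar w_2<1$ and slicing suffices. Otherwise $\bar w_1=t_2P_1/(a\bar q_1)>P_1/(P_1+P_2)$, and Proposition 1(ii) applies with $w$ slightly larger than $\bar w_1$. $\square$

Theorem 3 also applies when the interference comes from finitely many neighbouring links. Consider the symmetric many-to-one interference channel [10],
$$Y_i=X_i+Z_i\quad(1\le i\le K),\qquad Y_0=X_0+\sqrt\gamma\sum_{i=1}^KX_i+Z_0,$$
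where the noises are standard Gaussian. Receiver $i$ decodes an independent message of rate $R_i$ with vanishing error probability. User 0 has power $P_0>0$, and the other users have power $P>0$. Treating interference as noise is known to achieve the sum capacity if $\gamma\le1/K$ [17]. The next result covers the rest of the weak-interference range.

**Corollary 1.** *Let $1/K\le\gamma\le1$ and $Q=\gamma KP$. If achievable rates satisfy $\frac1K\sum_{i=1}^KR_i=wC(P/w)$ with $w\in(0,1]$, then*
$$R_0\le C(P_0+Q)-wC(Q/w).\tag{18}$$
*For $w\ge Q/(P_0+Q)$, the point with $R_1=\dots=R_K$ and equality in (18) belongs to the capacity region. White Gaussian inputs at full power, with interference treated as noise, achieve the sum capacity if and only if $d(Q)\le K\,d(P)$.*

*Proof.* Fano's inequality gives $I(X_i)\ge nR_i-o(n)$ for $i\ge1$, and
$$nR_0\le nC(P_0+Q)-I\big(\sqrt\gamma X_{[K]}\big)+o(n).$$
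Apply Theorem 3 with $k=1$ and $p=P/w$, and then (16) with $\omega=nw$. This gives $I(\sqrt\gamma X_{[K]})\ge nwC(Q/w)-o(n)$, which proves (18).

For achievability, let the interferers use Gaussian codebooks on a common fraction $w$ of the band. User 0 treats them as noise and fills the whole band to the signal level $P_0+Q$. This is possible when $Q/w\le P_0+Q$, and it attains (18). The scheme is an instance of Costa's noiseberg construction [18].

Finally, (18) bounds the sum-rate by
$$f(w)=C(P_0+Q)+KwC(P/w)-wC(Q/w),\qquad f'(w)=K\,d(P/w)-d(Q/w).$$
The value $f(1)$ is the sum-rate of treating interference as noise with white inputs. If $f'(1)\ge0$, then $f'\ge0$ on $(0,1]$ by (14), so $f(1)$ is the sum capacity. If $f'(1)<0$, then some $w$ slightly below $1$ gives a larger achievable sum-rate. $\square$

## V. Conclusion

We have determined the minimum total energy of Gaussian U-RA with finitely many priority classes in the many-user limit (2). Independent single-class codes in orthogonal slices attain it, so neither superposition nor interference alignment can lower it. With prescribed energies per bit that do not decrease with priority, slicing stays optimal exactly as long as the levels $\bar q_j$ grow no faster than the design loads. Beyond that point, overlay is optimal for two classes.

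Three cases remain open: prescribed energies that decrease with priority, the exact region for three or more classes outside condition (6), and layered encoders that are not additive.
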